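# A Complete Criterion for Stable Causal Identification from Partially Overlapping Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects must often be assembled from studies that intervene on and record different variables. The do-calculus is incomplete in this setting, and the published general criteria are only sufficient. Moreover, no study is exact, so an identification result is useful only if it tolerates some error. In this paper, we characterize the effects that do, for every causal graph, including graphs with latent confounders, and every collection of observational and experimental marginals. We give a graphical criterion and prove a dichotomy. If the criterion holds, then errors of a factor $\gamma$ in the studies change the effect by a factor of at most $\gamma^\kappa$, where $\kappa$ does not depend on the state spaces. If it fails, then on one fixed choice of finite state spaces, errors of any factor $\gamma>1$ can change the effect by an unbounded factor. Deciding between the two cases is PSPACE-complete. Finally, we exhibit an effect that is exactly identified and yet has no multiplicative bound under any positive amount of error.

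## 1 INTRODUCTION

Evidence about a treatment rarely comes from a single dataset. A trial may record a treatment and a biomarker, a registry may link that biomarker to an outcome, and a third study may measure an intermediate step. Given a causal graph, we would like to know whether such studies together determine the effect of the treatment.

When every study records all the non-latent variables, this question has a complete answer, and the do-calculus finds every identifiable effect. When studies record different variables, there are sufficient conditions (Lee and Bareinboim, 2020) and search procedures (Tikka et al., 2021). However, the do-calculus is incomplete (Kivva et al., 2026), so a failed search does not show that the studies are inadequate.

We give a complete answer for identification that tolerates error. Suppose that each probability reported by a study is correct up to a factor $\gamma>1$, because of sampling or mild selection bias. We call an effect *stable* if, for $\gamma$ close enough to one, the studies determine it up to some finite factor (Definition 1). This requirement is mild. Every effect derived by the do-calculus meets it, and it coincides with identifiability wherever the do-calculus is complete.

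We show that stability is decided by a combinatorial criterion. Each study contributes some sets of vertices, called blocks. The criterion asks whether certain target sets can be built by adding and removing blocks. It is sufficient, with a polynomial error bound that is uniform over state spaces (Theorem 1). Our main result is that it is also necessary, with no restriction on the graph, the studies or the effect (Theorem 2). It follows that stability is decidable, and we show that it is PSPACE-complete (Theorem 3).

We do not characterize identifiability from error-free distributions. Proposition 2 shows that this is a strictly weaker property.

## 2 RELATED WORK

**Identification from Several Studies** The do-calculus (Pearl, 1995) is complete for one observational distribution (Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for fully recorded experiments (Lee et al., 2019; Kivva et al., 2022). The work closest to ours is that of Lee and Bareinboim (2020), who give a sufficient criterion for partially recorded studies by assembling the effect from identified factors. Tabell et al. (2026) give graph reductions that preserve identifiability. Kivva et al. (2026) prove that the do-calculus is incomplete for arbitrary marginals. To our knowledge, no published criterion is necessary and sufficient for these inputs, with or without error.

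**Stability and Sensitivity Analysis** Schulman and Srivastava (2016) introduced entrywise relative error into the study of identification. They showed that the condition number of an effect identified from one distribution can be very large, and Gordon et al. (2021) give further bounds. We use the same measure of error, but compare arbitrary pairs of models instead of infinitesimal perturbations. Bounds on probability ratios are also standard in sensitivity analysis (Tan, 2006; Aronow and Lee, 2013).

**Techniques** Our sufficiency proof combines the factorization of Tian and Pearl (2002) with a hybrid argument of the kind used in cryptography (Goldwasser and Micali, 1984). Back-and-forth substitutions like ours appear in the determinacy of database chain queries (Afrati, 2011). Our necessity proof adapts the parity construction of Shpitser and Pearl (2006). It also uses finite groups to pass from local to global consistency, an idea developed by Otto (2012) and, with groups that admit retractions, by Auinger et al. (2022). We prove the versions that we need.

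## 3 PRELIMINARIES

**Notation** Let $G$ be a directed acyclic graph on a set $V$ of $n$ vertices. A *model* gives each vertex $v$ a finite state space and a strictly positive conditional probability table $K_v(x_v\mid x_{\mathrm{pa}(v)})$. For disjoint $W,Z\subseteq V$, the law of $W$ under the intervention $Z=z$ is
$$P_z(w)=\sum_{x_{V\setminus(W\cup Z)}}\ \prod_{v\notin Z}K_v .$$

**Available Studies** A *study* is a disjoint pair $(W,Z)$. Its *table* is the function $(w,z)\mapsto P_z(w)$, and it is observational if $Z=\emptyset$. An *instance* consists of $G$, a finite list of studies, and a disjoint query pair $(Y,X)$. The *effect* is the function $(y,x)\mapsto P_x(y)$. It is *identifiable* if any two models with equal study tables have equal effects.

Latent confounders are vertices that appear in no study and not in the query. We compare models on common state spaces. This loses nothing, since a latent variable can be padded with an independent, unused coordinate.

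**Relative Error** Two nonnegative functions $f,f'$ are *$\gamma$-close* if $f\le\gamma f'$ and $f'\le\gamma f$ everywhere. Sums preserve $\gamma$-closeness, while products and quotients multiply the factors.

## 4 ANALYSIS OF STABILITY

### 4.1 Stable Effects

**Definition 1 (Stability).** The effect is *stable* if, for every choice of state spaces, there are $\gamma>1$ and $C<\infty$ such that any two models with $\gamma$-close study tables have $C$-close effects.

Both constants may depend on the state spaces, and $C$ need not be near one.

### 4.2 A Graphical Criterion

Fix a pair $(W,Z)$. A vertex is *hidden* if it lies outside $W\cup Z$, and an edge is hidden if its tail is hidden. The *components* of a set $A\subseteq V$ are its connected components under the hidden edges inside $A$, ignoring direction. For $A\subseteq V\setminus Z$, write
$$Q_A=\sum_{x_{A\setminus W}}\ \prod_{v\in A}K_v .$$

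Let $D$ consist of $Y$ and all vertices with a directed path to $Y$ that avoids $X$. The *parts* of the query are the components of $D$ for the pair $(Y,X)$. Summing out the vertices outside $D\cup X$ gives
$$P_x(y)=\prod_{\text{parts }T}R_T,\qquad R_T=\sum_{x_{T\setminus Y}}\ \prod_{v\in T}K_v. \tag{1}$$
Every vertex of a part $T$ has a directed path within $T$, possibly of length zero, to $T\cap Y$.

**Definition 2 (Blocks).** Fix a part $T$ and a study $(W,Z)$.

- A component $S$ of $T$ for this study is a *candidate* if $S\cap Z=\emptyset$ and $S\cap Y\subseteq W$.
- A *hedge* for $S$ is a set $A$ with $S\subsetneq A\subseteq V\setminus Z$ that has a single component, and in which every vertex has a directed path within $A$ to $S$.
- A *block* of $T$ is a candidate, for some study, that has no hedge in that study.

**Definition 3 (Reachability).** A *move* changes a set $c\subseteq T$ by adding a block disjoint from $c$ or removing a block contained in $c$. The part $T$ is *reachable* if a sequence of moves leads from $\emptyset$ to $T$.

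### 4.3 Bounds when the Criterion Holds

For intuition, take two models that nearly agree on the studies. Read $c$ as the hybrid model that uses the second model's tables on $c$ and the first model's tables elsewhere. The two models nearly agree on $Q_S$ for each block $S$, so a move barely changes $R_T$. A sequence of moves from $\emptyset$ to $T$ carries one model to the other.

**Theorem 1 (Sufficiency).** *Suppose that every part is reachable, and let $\kappa=(4n)^n$. For all state spaces and all $\gamma\ge1$, any two models with $\gamma$-close study tables have $\gamma^\kappa$-close effects.*

The proof is in Appendix A.1. The theorem yields a sensitivity analysis. If the reported tables are $\gamma$-close to the truth, then any model that fits them within a factor $\gamma$ has an effect within a factor $\gamma^{2\kappa}$ of the true one.

### 4.4 Absence of Bounds when the Criterion Fails

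Our main result is that no other argument can bound the effect.

**Theorem 2 (Necessity).** *Suppose that some part is not reachable. Then there is one choice of finite state spaces on which, for every $\gamma>1$ and every $C<\infty$, two models have $\gamma$-close study tables but effects that are not $C$-close.*

The proof is in Appendix B and has three steps. First, we encode sequences of moves in a finite group and let each vertex see only part of a group element. Locally consistent views always come from one element. This produces an outcome that is possible in one model and impossible in the other. It also makes the models agree on each block, provided that the values around the block come from one element.

A study also reports values that do not come from one element. The second step covers these discrepancies with much larger probability mass that is common to both models, while modular counters keep this mass away from the distinguished outcome. The third step uses parity checks to conceal the candidates that have hedges.

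**Corollary 1.** *An effect is stable if and only if every part is reachable. Every stable effect is identifiable. Every effect expressible through sums, products and quotients of study table entries is stable.*

The first two claims follow from Theorems 1 and 2. The third follows from the closure properties in Section 3, and it covers all formulas produced by the do-calculus.

These conclusions do not depend on our positivity convention. Theorem 1 uses only positivity of the study tables, whereas the models in Theorem 2 have every $K_v$ positive.

### 4.5 Deciding Stability

Blocks are easy to compute, but finding a sequence of moves is hard.

**Theorem 3 (Complexity).** *Deciding stability is PSPACE-complete. It remains PSPACE-hard when the skeleton of $G$ is a tree, no variable is latent, and every study is observational.*

The proof is in Appendix A.2.

## 5 EXAMPLES

Two examples place stability strictly between derivability by the do-calculus and identifiability. The proofs are in Appendices A.3 and A.4.

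### 5.1 A Stable Effect Beyond the Do-Calculus

The incompleteness established by Kivva et al. (2026) persists for stable effects.

**Proposition 1.** *In the chain $X\to A\to B\to Y$, with observational studies of $\{X,B\}$, $\{A,B\}$ and $\{A,Y\}$, the effect $P_x(y)$ is stable. It cannot be expressed through sums, products and quotients of the study table entries.*

### 5.2 An Identified Effect That Tolerates No Error

Consider the ring
$$U\to A_1\to A_2\to A_3\leftarrow A_4\leftarrow A_5\leftarrow U,$$
with indices modulo 5. Give each $A_i$ four further parents $I_{i,0},\dots,I_{i,3}$, called *inputs*, which have no other edges. Put $(L_1,\dots,L_5)=(A_1,A_2,A_4,A_5,U)$, so that $L_i$ is the variable shared by the tables of $A_i$ and $A_{i+1}$. Let
$$\Delta_i=\{I_{i-j,0},\,I_{i-j,j}:j=1,2,3\},\qquad \Delta_i'=\Delta_i\cup\{I_{i,0},\dots,I_{i,3}\}.$$
For each $i$ and each $\Delta\in\{\Delta_i,\Delta_i'\}$, one study intervenes on the inputs outside $\Delta$ and records the ring vertices other than $L_{i-3},L_{i-2},L_{i-1}$. An eleventh study intervenes on all inputs and records the whole ring.

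**Proposition 2.** *In this instance, the distribution of $Y=A_3$ is identifiable but not stable.*

In particular, Theorem 2 does not extend to $\gamma=1$.

## 6 DISCUSSION

We have characterized the causal effects that arbitrary observational and experimental marginals determine under relative error. There is no intermediate regime: the weak requirement in Definition 1 already forces a polynomial bound that is uniform over state spaces.

Three limitations remain. Our counterexamples concern rare outcomes, so they do not settle stability under additive error. The exponent $\kappa$ is not optimized. Finally, we do not treat studies that report only conditional distributions.

## A Additional Proofs

This appendix proves Theorems 1 and 3 and both propositions. Theorem 2 is proved in Appendix B.

### A.1 Proof of Theorem 1

We first track relative error through the identities of Tian and Pearl (2002). Closeness always compares two given models.

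**Lemma 1.** *Fix a pair $(W,Z)$ and sets $A'\subseteq A\subseteq V\setminus Z$. Suppose that the functions $Q_A$ are $\gamma$-close.*

*(a) If $A'$ contains every parent in $A$ of its vertices, the functions $Q_{A'}$ are $\gamma$-close.*

*(b) If $A'$ is a component of $A$, the functions $Q_{A'}$ are $\gamma^{2n}$-close.*

*Proof.* For (a), summing out $A\setminus A'$ in reverse topological order gives $Q_{A'}=\sum_{x_{(A\setminus A')\cap W}}Q_A$.

For (b), order $A$ topologically as $v_1,v_2,\dots$ and put $A_i=\{v_1,\dots,v_i\}$. By (a), the functions $Q_{A_i}$ are $\gamma$-close. No hidden edge joins $A'$ to $A\setminus A'$, so $Q_{A_i}=Q_{A_i\cap A'}\,Q_{A_i\setminus A'}$. Telescoping gives
$$Q_{A'}=\prod_{i:\,v_i\in A'}Q_{A_i}/Q_{A_{i-1}}.\qquad\square$$

**Lemma 2.** *The blocks can be computed in polynomial time. If $S$ is a block from a study whose tables are $\gamma$-close, then the functions $Q_S$ for that study are $\gamma^{(2n)^n}$-close.*

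*Proof.* Given a candidate $S$, start from $A=V\setminus Z$. Alternately replace $A$ by the set of vertices with a directed path within $A$ to $S$, and by its component containing $S$. This stabilizes within $n$ rounds.

Every hedge stays inside $A$ throughout, and the final set is either $S$ or a hedge. So $S$ is a block exactly when the final set is $S$. Since $Q_{V\setminus Z}$ is the study table, the bound follows from Lemma 1. $\square$

*Proof of Theorem 1.* Call the models $0$ and $1$, and fix a part $T$. For $c\subseteq T$, define $R_T^c$ as in (1), using $K_v^1$ for $v\in c$ and $K_v^0$ otherwise.

Let $S$ be a block from $(W,Z)$ that is disjoint from $c$. The variables in $S\setminus W$ lie outside $Y$, so they are summed in $R_T^c$. Among the tables of $T$, they occur only in those of $S$. Summing over them first produces the factor $Q_S^0$ in $R_T^c$ and the factor $Q_S^1$ in $R_T^{c\cup S}$, and all other factors agree. By Lemma 2, $R_T^c$ and $R_T^{c\cup S}$ are $\gamma^{(2n)^n}$-close.

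A shortest sequence of moves from $\emptyset$ to $T$ has length below $2^{|T|}$. So at most $2^n$ moves are needed over all parts, and (1) gives the claim. $\square$

### A.2 Proof of Theorem 3

Moves can be guessed in polynomial space. Membership in PSPACE therefore follows from Corollary 1, Lemma 2 and Savitch's theorem.

**Set systems.** Let $\mathcal R$ be a family of subsets of a finite set $J$. Take the tree with edges $X_r\to A_r\to Y$ for $r\in J$, and query the effect of all the $X_r$ on $Y$. For each $R\in\mathcal R\cup\{\emptyset\}$, include the observational study of
$$\{Y\}\cup\{X_r:r\in R\}\cup\{A_r:r\notin R\}.$$
The only part is $\{Y\}\cup\{A_r:r\in J\}$. The study for $R$ gives the single block $\{Y\}\cup\{A_r:r\in R\}$, because each other candidate $\{A_r\}$ has the hedge $\{X_r,A_r\}$. In particular, $\{Y\}$ is a block. So the effect is stable exactly when moves with sets in $\mathcal R$ lead from $\emptyset$ to $J$.

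**Reduction.** The following token sliding problem is PSPACE-complete (Hearn and Demaine, 2005). Given an undirected graph $(B,F)$ and independent sets $c_0,c_1$ of equal size, decide whether $c_0$ can be turned into $c_1$ by repeatedly replacing one vertex with a neighbor, keeping the set independent. We may assume that $F$ and $c_0$ are nonempty.

Let $L=F\cup\{0,*\}$ be a set of *locks* disjoint from $B$, and put $J=B\cup L$. For an edge $e=uv$, let $N_e$ consist of $u$, $v$ and all their neighbors. The family $\mathcal R$ contains:

1. for each edge $e=uv$, the sets $(N_e\setminus\{u\})\cup\{e,*\}$ and $(N_e\setminus\{v\})\cup\{e,*\}$;
2. the sets $B\cup\{0,*\}$ and $(B\setminus c_0)\cup\{0,*\}$;
3. the set $J\setminus c_1$.

Call the moves of the first two types *ordinary*. From a set $c\subseteq B$, an ordinary move must be an addition. The next ordinary move must remove one of the two sets with the same locks. For an edge $e=uv$, these two moves either restore $c$ or exchange $c\cap N_e=\{u\}$ with $c\cap N_e=\{v\}$. On independent sets, these exchanges are exactly the legal slides. For the lock $0$, the two moves either restore $c$ or exchange $\emptyset$ with $c_0$.

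If $c_0$ slides to $c_1$, we can therefore pass from $\emptyset$ to $c_1$ and then add $J\setminus c_1$.

Otherwise, the classes $\mathcal A$ and $\mathcal A'$ of $\emptyset$ and $c_1$ under ordinary moves are disjoint. Their members hold at most two locks, while $|L|\ge3$. Their lock-free members are empty or have size $|c_1|$. Hence the third move applies only to $\emptyset$ in $\mathcal A$ and only to $c_1$ in $\mathcal A'$. Moves commute with complementation, so
$$\mathcal A\cup\{J\setminus c:c\in\mathcal A'\}$$
is closed under all moves. It contains $\emptyset$ and does not contain $J$. $\square$

### A.3 Proof of Proposition 1

The only part is $\{A,B,Y\}$, and its blocks are $\{A,B\}$, $\{B\}$ and $\{B,Y\}$. It is reached by
$$\emptyset\to\{A,B\}\to\{A\}\to\{A,B,Y\}.$$

Now let $X$ be a fair sign. Let $A,B,Y$ each equal its parent times an independent sign, with means $a,b,c\in(-1,1)$ respectively. The study tables are affine functions of the correlations $ab$, $b$ and $bc$, and the mean of $Y$ under the intervention $X=1$ is $abc$.

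An expression of the stated kind would give a function $f$, differentiable at the origin, with $f(ab,b,bc)=abc$. Differentiating in $b$ at $0$ gives $a\,\partial_1f(0)+\partial_2f(0)+c\,\partial_3f(0)=ac$ for all $a,c$. This is impossible. $\square$

### A.4 Proof of Proposition 2

**Instability.** The only part is $V$. Each ring vertex is a block by itself. The other blocks consist of $\Delta_i$ or $\Delta_i'$ together with $A_{i-3},\dots,A_i$, and with $U$ when it is hidden.

We track only the inputs, and call $\{I_{i,0},\dots,I_{i,3}\}$ *group $i$*. Suppose that every group is full or empty. A move with $\Delta_i$ or $\Delta_i'$ requires the three groups before $i$ to agree. It leaves group $i-j$ with the second indices $\{0,j\}$ or their complement, for $j=1,2,3$.

For $i'\ne i$, the three groups before $i'$ include one of these groups, at a different offset $j'\neq j$. The set $\{0,j'\}$ meets both $\{0,j\}$ and its complement, so no move with index $i'$ is possible. The next move on inputs therefore uses $\Delta_i$ or $\Delta_i'$ and restores the three groups.

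In effect, one group changes at a time, and only when its three predecessors agree. If at most two groups are full, these predecessors are empty, so at most two groups are full afterwards. Hence $V$ is not reachable, and Theorem 2 applies.

**Identifiability.** Take models $0$ and $1$ with equal study tables. The eleventh study shows that their ring tables agree. Fix a value $y$. Let $M_i^b$ be the table of $A_i$, with its inputs averaged under model $b$, viewed as a matrix with rows indexed by $L_{i-1}$ and columns by $L_i$. Absorb $K_U$ into $M_1^b$. Then
$$P^b(y)=\operatorname{tr}N_b,\qquad N_b=M_1^b\cdots M_5^b .$$

More generally, each input can be averaged under either model. By Lemma 2 with $\gamma=1$, the product of the matrices at positions $i-3,\dots,i$ is unchanged by a move with $\Delta_i$ or $\Delta_i'$. A move with $\Delta_i'$ followed by one with $\Delta_i$ gives
$$M_{i-3}^bM_{i-2}^bM_{i-1}^bM_i^0=M_{i-3}^bM_{i-2}^bM_{i-1}^bM_i^1,\qquad b=0,1 .$$

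For $k\ge2$, write $\operatorname{tr}N_0^k$ as a cyclic product of $5k$ matrices. Change positions $5k,5k-1,\dots,4$ to model $1$ using $b=0$. Then change positions $1,2,3$ using $b=1$. Thus $\operatorname{tr}N_0^k=\operatorname{tr}N_1^k$ for every $k\ge2$.

By the invertibility of Vandermonde matrices, $N_0$ and $N_1$ have the same nonzero eigenvalues with the same multiplicities. Hence $P^0(y)=P^1(y)$. $\square$

## B Construction of Nearly Indistinguishable Models

Throughout, $T$ is a part that is not reachable. We first construct weights from a finite group. We then turn them into probability tables, add parity checks, and choose the parameters.

### B.1 Preliminaries for Theorem 2

Let $\mathcal B$ index the pairs consisting of a study and one of its blocks in $T$. For $\beta\in\mathcal B$, let $S_\beta$ be the block, and let $E_\beta$ be the set of edges inside it that are hidden in that study. These edges connect $S_\beta$.

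A *wire* is either an edge of $G$ inside $T$ or an *output wire*. There is one output wire for each $v\in T\cap Y$, with tail $v$ and no head. Let $N$ be the number of wires. In a given study, a wire is hidden if its tail is hidden.

Let $f_\beta$ be the involution of $2^T$ that makes the move with $S_\beta$ when possible and otherwise does nothing. Consider the product of copies of the symmetric group on $2^T$, one for each $\alpha\subseteq\mathcal B$. Let $\sigma_\beta$ have $\alpha$-coordinate $f_\beta$ if $\beta\in\alpha$, and the identity otherwise. Write $H_\alpha=\langle\sigma_\beta:\beta\in\alpha\rangle$ and $H=H_{\mathcal B}$. The group $H$ is finite, and generators with disjoint blocks commute.

Define $\pi_\alpha(g)$ to have $\alpha'$-coordinate $g_{\alpha\cap\alpha'}$. This homomorphism fixes $\sigma_\beta$ for $\beta\in\alpha$ and sends the other generators to $1$. Hence $\pi_\alpha$ retracts $H$ onto $H_\alpha$, and $\pi_\alpha\pi_{\alpha'}=\pi_{\alpha\cap\alpha'}$. We abbreviate:

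- $H^\beta$ and $\pi^\beta$ for $\alpha=\mathcal B\setminus\{\beta\}$;
- $H^v$ and $\pi^v$ for $\alpha=\{\beta:v\notin S_\beta\}$.

Then $H^v\subseteq H^\beta$ when $v\in S_\beta$. Also $\bigcap_{v\in T}H^v=\{1\}$, because the composition of all the $\pi^v$ is $\pi_\emptyset$.

Let permutations act on the right. Let $c(g)\subseteq T$ be the image of $\emptyset$ under the coordinate $g_{\mathcal B}$, and put $c_v(g)=\mathbf 1[v\in c(g)]$. Then $c(1)=\emptyset$, and $c(g)\ne T$ for all $g\in H$.

The *label* of a wire $e$ at $g$ is the tuple of cosets
$$\ell_e(g)=(gH^\beta)_{\beta:\,e\in E_\beta},$$
and a *labelling* assigns tuples of this form to wires. Both $c_v(g)$ and the labels of the wires at $v$ depend only on $gH^v$. A labelling of a set of wires is *genuine* if it equals $(\ell_e(g))_e$ on that set for a single $g\in H$.

For a labelling $\lambda$ of the wires at $v$ and for $b\in\{0,1\}$, define
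$$\varphi_v^b(\lambda)=\#\{g\in H:\ c_v(g)=b,\ \ \ell_e(g)=\lambda_e\text{ for every wire }e\text{ at }v\},\qquad \psi_v=\varphi_v^0+\varphi_v^1 .$$

### B.2 Technical Lemmas on the Group

**Lemma 3 (Gluing).** *Let $(g_v)_{v\in T}$ be elements of $H$ with $g_uH^\beta=g_vH^\beta$ whenever $u,v\in S_\beta$. Then there is a unique $g\in H$ with $g_v\in gH^v$ for all $v$.*

*Proof.* Uniqueness follows from $\bigcap_vH^v=\{1\}$. For existence, we show by induction on $|\alpha|$ that if all $g_v$ lie in $H_\alpha$, then a suitable $g$ exists in $H_\alpha$. The case $\alpha=\emptyset$ is trivial.

The hypothesis of the lemma is preserved by every retraction. Both the hypothesis and the conclusion are unaffected by a common left multiplication by an element of $H_\alpha$, and by right multiplication of $g_v$ by an element of $H^v\cap H_\alpha$.

Call $\beta\in\alpha$ *cleared* if $\pi^\beta(g_v)\in H^v$ for all $v$. By induction, there is $h\in H_{\alpha\setminus\{\beta\}}$ with $\pi^\beta(g_v)\in hH^v$ for all $v$. Replacing each $g_v$ by $h^{-1}g_v$ clears $\beta$. If $\beta'$ was cleared before this replacement, then
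$$\pi^{\beta'}(h)\in\pi^\beta\pi^{\beta'}(g_v)\,H^v=H^v\quad\text{for all }v .$$
So $\pi^{\beta'}(h)=1$, and $\beta'$ stays cleared. We may therefore assume that every $\beta\in\alpha$ is cleared.

Next, replace $g_v$ by $g_v\,\pi^v(g_v)^{-1}$. Every $\beta$ stays cleared, and now $\pi^v(g_v)=1$. Consequently,
$$\pi^\beta(g_v)=\pi^v\pi^\beta(g_v)=\pi^\beta\pi^v(g_v)=1\qquad(\beta\in\alpha,\ v\in T). \tag{2}$$
For $u,v\in S_\beta$ with $\beta\in\alpha$, this gives $g_u^{-1}g_v=\pi^\beta(g_u^{-1}g_v)=1$.

Suppose that the intersection graph of the blocks indexed by $\alpha$ is connected. Then $g_v$ has a common value $g$ on their union. For $v$ outside the union we have $H_\alpha\subseteq H^v$, so $g$ works for all vertices.

Otherwise, $\alpha$ splits into nonempty sets $\alpha_1,\alpha_2$ such that the generators in one commute with those in the other. Then $g_v=\pi_{\alpha_1}(g_v)\,\pi_{\alpha_2}(g_v)$. Both factors equal $1$ by (2), so $g=1$ works. $\square$

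**Lemma 4 (Balanced weights).**

*(a) A labelling of all wires with $\psi_v>0$ for every $v$ is genuine. No labelling has $\varphi_v^1>0$ for every $v$. The labelling $(\ell_e(1))_e$ has $\varphi_v^0\ge1$ for every $v$.*

*(b) Fix $\beta$ and a genuine labelling of the wires that touch $S_\beta$ and are not in $E_\beta$. The sum of $\prod_{v\in S_\beta}\varphi_v^b$ over all labellings of $E_\beta$ does not depend on $b$.*

*Proof.* Suppose that a family $(g_v)_{v\in T}$ has $\ell_e(g_u)=\ell_e(g_v)$ on every edge $e=uv$ inside $T$. Since $E_\beta$ connects $S_\beta$ for each $\beta$, Lemma 3 applies. The resulting $g$ gives the same labels at $v$, and the same value of $c_v$, as $g_v$ does. Together with $c(g)\neq T$ and $c(1)=\emptyset$, this proves (a).

For (b), let $g_*$ realize the fixed labels. The sum counts the families $(g_v)_{v\in S_\beta}$ that have $c_v(g_v)=b$, give matching labels across $E_\beta$, and give the labels of $g_*$ on their other wires. Extend such a family by $g_v=g_*$ outside $S_\beta$ and glue it. The resulting element belongs to
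$$\Xi^b=\{g:\ c_v(g)=b\text{ for }v\in S_\beta,\ \ gH^v=g_*H^v\text{ for }v\notin S_\beta,\ \ \ell_e(g)=\ell_e(g_*)\text{ for }e\notin E_\beta\}.$$
Conversely, for $g\in\Xi^b$, every choice of $g_v\in gH^v$ gives a counted family that glues to $g$. So the sum equals $|\Xi^b|\prod_{v\in S_\beta}|H^v|$.

Right multiplication by $\sigma_\beta$ preserves the last two conditions in $\Xi^b$ and makes the move with $S_\beta$. It is therefore a bijection between $\Xi^0$ and $\Xi^1$. $\square$

### B.3 From Weights to Probability Tables

The *value* of a wire consists of a label and a *flag*. A flag is one of the following:

- *empty*;
- a *counter*, which is a residue modulo $|T|+1$ with an orientation along or against the wire;
- a *tag* $(\beta,\lambda)$, where $\lambda$ is a labelling of all wires touching $S_\beta$ that is not genuine.

A counter on a wire at $v$ is *incoming* if it points to $v$, and *outgoing* otherwise. A vertex $v\in T$ is *supported* if both of the following hold.

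**(S1)** For every tag $(\beta,\lambda)$ on a wire at $v$, we have $v\in S_\beta$, every edge of $E_\beta$ at $v$ carries that tag, and the labels at $v$ agree with $\lambda$.

**(S2)** Some wire at $v$ carries a tag, or $v$ has an incoming counter $k$ such that all its outgoing counters equal $k+1$.

Each $v\in T$ holds a *signal*. The signal is either $\bot$, or an assignment of values to the wires with tail $v$, in which case $v$ is *active*. For now, fix *gates* $o_v\in\{0,1\}$, where $1$ means open. Given $\theta\in(0,\frac12]$ and $s\in(0,1]$, put $\Lambda=2N/\theta$ and
$$\omega_v^b=s+o_v\,\mathbf 1[\text{all flags at }v\text{ are empty}]\,\varphi_v^b+\Lambda\,\mathbf 1[v\text{ is supported}]\,\psi_v. \tag{3}$$
The last two terms are taken to be zero if a parent of $v$ in $T$ is inactive.

In model $b$, given its parents' signals, $v$ takes each active signal with probability $\varepsilon\omega_v^b$ and otherwise takes $\bot$. Choose $\varepsilon\in(0,\frac12]$, independently of $s$, so that $\bot$ always has probability at least $1-\theta$.

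**Lemma 5 (The studies nearly agree).** *Fix a study. Suppose that each of its candidates in $T$ that has a hedge contains a closed gate. Under any intervention on the signals in $Z\cap T$, the two laws of the signals in $W\cap T$ are $\gamma_\theta$-close, where*
$$\gamma_\theta=\left(\frac{1+3\theta}{1-\theta}\right)^{|T|}.$$

*Proof.* Fix the recorded and intervened signals. Replacing every probability of $\bot$ by $1$ increases the probability of the recorded signals by a factor of at most $(1-\theta)^{-|T|}$. After this replacement, group the configurations by their set of active vertices in $T\setminus Z$. Each such set contributes a power of $\varepsilon$ times a product, over its components $S$, of
$$\Phi_S^b=\sum\ \prod_{v\in S}\omega_v^b ,$$
where the sum runs over the values of the hidden wires with tail in $S$. It suffices to show that $\Phi_S^0$ and $\Phi_S^1$ are $(1+3\theta)$-close.

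Expand the product using (3). In a term of the expansion, call $v$ *plain* if it contributes the middle summand. Let $F_j^b$ be the total of the terms with $j$ plain vertices, and put $d=|S|$. The quantity $F_0=F_0^b$ does not depend on $b$.

*Terms with some plain vertices.* Take a nonzero term with $0<j<d$ plain vertices. Some hidden edge joins a plain vertex $v$ to a non-plain vertex $u$ of $S$, and its flag is empty. Replace this flag by a counter pointing to $v$. If $u$ is supported through an incoming counter $k$, use the residue $k+1$, and otherwise use $0$.

The factor of $u$ is unchanged, and $v$ is now supported. Let $v$ contribute the last summand of (3). The new term has $j-1$ plain vertices and is at least $\Lambda$ times as large. The old term is determined by the new one, the wire and its end $v$, so this map is at most $2N$-to-one. Hence $F_j^b\le\theta F_{j-1}^b$, and
$$\sum_{0<j<d}F_j^b\le2\theta F_0. \tag{4}$$

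*Terms with only plain vertices.* We claim that either $F_d^0=F_d^1$, or $F_d^b\le\theta F_0$ for both $b$. We may assume that some $F_d^b$ is nonzero. Then all gates in $S$ are open, all parents of $S$ in $T$ are active, and all non-hidden wires touching $S$ have empty flags.

Suppose first that some hidden wire has its tail in $S$ and no head in $S$. Its value affects only the factor of its tail. Placing on it a counter that points to the tail makes the tail supported. As above, $F_d^b\le\theta F_{d-1}^b\le\theta F_0$.

Otherwise, no hidden wire leaves $S$, and in particular $S\cap Y\subseteq W$. No hidden edge enters $S$ from $T\setminus S$ either, since its tail would be active and outside $Z$, and hence in $S$. So $S$ is a candidate. Its gates are open, so it is a block $S_\beta$ of this study, and the hidden wires touching it are exactly $E_\beta$.

If the labels on the other wires touching $S$ are genuine, Lemma 4(b) gives $F_d^0=F_d^1$.

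If they are not genuine, then $E_\beta\ne\emptyset$, because a single vertex with positive $\varphi_v^b$ has genuine labels. In each all-plain term, the labelling $\lambda$ of the wires touching $S$ is not genuine. Put the tag $(\beta,\lambda)$ on every edge of $E_\beta$. All vertices of $S$ become supported. This maps the terms of $F_d^b$ injectively to terms of $F_0$ that are at least $\Lambda$ times as large, so $F_d^b\le\theta F_0$. The claim follows.

By the claim and (4), $\Phi_S^b$ is the sum of a quantity that is independent of $b$ and at least $F_0$, and a remainder in $[0,3\theta F_0]$. $\square$

Let $\mathcal E$ be the event that every vertex of $T\cap Y$ is active and has an empty flag on its output wire. Let $C_0$ be the number of signal configurations.

**Lemma 6 (The outcomes differ).** *Suppose that no signal is intervened on. In model $0$, the event $\mathcal E$ has probability at least $\varepsilon^{|T|}$ when all gates are open. In model $1$, it has probability at most $C_0s$ for any gates.*

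*Proof.* For model $0$, take every vertex active, with labels $\ell_e(1)$ and empty flags, and apply Lemma 4(a).

For model $1$, it suffices to show that every configuration in $\mathcal E$ has an active vertex with $\omega_v^1=s$. Suppose that some configuration has none. Then the parents in $T$ of active vertices are active, so all of $T$ is active. Every vertex has $\psi_v>0$, so the labelling is genuine by Lemma 4(a). Moreover, every vertex that touches a nonempty flag is supported.

If a tag $(\beta,\lambda)$ occurs, then (S1) propagates it along $E_\beta$ to all of $S_\beta$. So $\lambda$ agrees with the actual labelling, which is genuine. This contradicts the definition of a tag, so no tags occur.

Suppose that some vertex is supported. For each supported $v$, choose an incoming counter $k(v)$ as in (S2). It does not lie on an output wire, so its wire has another end $u$. This vertex is supported, and $k(v)=k(u)+1$. Iterating $v\mapsto u$ produces a cycle of length between $1$ and $|T|$. Its length must be divisible by $|T|+1$, which is impossible.

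So no vertex is supported, and $\varphi_v^1>0$ for every $v$. This contradicts Lemma 4(a). $\square$

### B.4 Generating the Gates

For every study and each of its candidates $S\subseteq T$ that has a hedge, fix one hedge $A$ and add an independent copy of the following *gate bits*. They are generated identically in both models. Arithmetic is modulo 2.

For each hidden edge $e$ inside $A$, its tail stores a fair bit $r_e$. Let $\partial r(v)$ be the sum of these bits over the edges at $v$. The edges connect $A$, so $\partial r$ is uniform on the vectors in $\{0,1\}^A$ with even sum.

Each $u\in A\setminus S$ selects a child in $A$ on a shortest directed path within $A$ to $S$. In topological order, put
$$t_v=\partial r(v)+\sum_{u\text{ selects }v}m_u\quad(v\in A),\qquad m_v=t_v+\nu_v\quad(v\in A\setminus S).$$
The $\nu_v$ are independent noise bits with mean $\eta\in(0,\frac12]$. The vertex $v\in A\setminus S$ stores $m_v$. The quantities $t_v$ and $\nu_v$ are not stored.

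Fix $v_0\in S$, and say that $v\in S$ *passes* if $t_v=\mathbf 1[v=v_0]$. The gate $o_v$ is open exactly when $v$ passes in every copy whose candidate contains $v$. Thus $o_v$ is a function of bits stored at $v$ and its parents.

**Lemma 7 (Gates).**

*(a) In any study, for any intervention values and given any recorded gate bits, the hypothesis of Lemma 5 fails with conditional probability at most $n^2\eta$.*

*(b) Under some intervention on $V\setminus T$, all gates are open with probability at least $q$, where $q>0$ depends only on the instance.*

*Proof.* For (a), consider a copy belonging to the study. Its hedge avoids $Z$, and its bits $r_e$ are stored at hidden vertices. Given $\nu$, the vector $m$ is a triangular bijective function of $(\partial r(u))_{u\in A\setminus S}$, which is uniform because $S\ne\emptyset$. So $\nu$ is independent of $m$, and hence of all recorded gate bits.

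Summing the definition of $t_v$ over $A$ gives $\sum_{v\in S}t_v=\sum_{u\in A\setminus S}\nu_u$. All vertices of $S$ can therefore pass only if some $\nu_u=1$, which has probability at most $n\eta$. A study has at most $n$ candidates.

For (b), each hedge contains a vertex $v_1\notin T$, because $S$ is a component of $T$. In each copy, choose $r$ with $\partial r$ equal to the indicator of $\{v_0,v_1\}$, and set every $m_u=0$. Then every vertex of $S$ passes, and $m_v=t_v$ for all $v\in(A\cap T)\setminus S$. Intervene to give the bits outside $T$ these values. Each bit stored in $T$ then takes its prescribed value with conditional probability at least $\frac12$. $\square$

### B.5 Proof of Theorem 2

The state of a vertex consists of its gate bits and, if it lies in $T$, its signal. A vertex with neither is an independent fair bit. Each vertex draws its gate bits first and then its signal. All tables are strictly positive, and the state spaces depend only on the instance.

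Given $\gamma>1$ and $C\geq 1$, choose the parameters in the following order.

1. Choose $\theta$ with $\gamma_\theta<\gamma$. This fixes $\Lambda$ and $\varepsilon$.
2. Choose $s$ with $C^{2n}C_0\,s<q\,\varepsilon^{|T|}$.
3. Choose $\eta$ with $\gamma_\theta+n^2\eta\,(\varepsilon s)^{-|T|}\le\gamma$.

Fix an entry of a study table. Gate bits do not depend on signals. So in model $b$, the entry equals the probability of the recorded gate bits, which does not depend on $b$, times $\mathbb E\,p^b$. Here $p^b$ is the probability of the recorded signals given all gate bits, and the expectation is conditional on the recorded gate bits.

We always have $(\varepsilon s)^{|T|}\le p^b\le1$. By Lemmas 5 and 7(a),
$$\mathbb E\,p^b\le\gamma_\theta\,\mathbb E\,p^{1-b}+n^2\eta\le\gamma\,\mathbb E\,p^{1-b}.$$
So all study tables are $\gamma$-close.

The function $R_T$ is the law of $T\cap Y$ under interventions on $V\setminus T$. Under the intervention in Lemma 7(b), Lemma 6 shows that $\mathcal E$ has probability at least $q\,\varepsilon^{|T|}$ in model $0$ and at most $C_0s$ in model $1$. Hence the functions $R_T$ are not $C^{2n}$-close.

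For the pair $(Y,X)$, the effect equals $Q_D$, and $R_T=Q_T$ for the component $T$ of $D$. If the effects were $C$-close, Lemma 1(b) would make the functions $R_T$ be $C^{2n}$-close. So the effects are not $C$-close. $\square$
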